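\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp replication bounds for spectral anonymization in the presence of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp replication bounds for spectral anonymization}
\institute{}
\maketitle

\begin{abstract}
Spectral anonymization (SA) masks a data set by permuting each of its principal components separately. Perkonoja and Virta showed that SA fails to hide a strong outlier: if $n$ observations in $\mathbb{R}^p$ have norm at most $M$ and one more has norm $H = M/\eps$, then some released record matches the outlier with relative squared error $\mathcal{O}(\eps)$. We prove that the worst-case error is, up to universal constants, $\min\{1, n^2\eps^4 + \min(n,p)\eps^2\}$ for all $n, p \geq 2$ and $\eps \leq 1/2$. Thus the correct rate is quadratic, and replication is guaranteed precisely when $H$ is of larger order than $\sqrt{n}M$. We also find the exact leading term of the error as $n \to \infty$ and $\eps \to 0$, at all relative speeds and with no restriction on $p$. The same is done for the expected error under random permutations, where a second moment bound replaces boundedness. The finite-sample result extends to a cluster of outliers. Finally, we show that a robust latent basis does not remove the disclosure, as the outlier can still be recovered at the quadratic rate by adding up $p$ released records.

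\keywords{Data anonymization \and Spectral anonymization \and Outlier replication \and Principal component analysis \and Statistical disclosure control}
\end{abstract}

\section{Introduction}\label{sec:introduction}

This work determines how closely an outlying observation is reproduced by \textit{spectral anonymization} (SA) \cite{lasko2009spectral}, a method that shuffles the principal component scores of a data set, one component at a time. Two questions matter to a data holder who considers using it.

\begin{enumerate}
\item[(i)] (Threshold) How far from the other subjects must a subject be before SA is certain to release a near copy of their record?
\item[(ii)] (Accuracy) Past this threshold, how good is the copy?
\end{enumerate}

Let $X = (x_1, \ldots, x_{n+1})' \in \mathbb{R}^{(n+1) \times p}$ satisfy
\begin{align}\label{eq:model}
\|x_1\|, \ldots, \|x_n\| \leq M, \qquad \|x_{n+1}\| = H, \qquad \eps := M/H,
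\end{align}
and let $\mathcal{S}(X)$ be the set of its spectral anonymizations. We study
\begin{align*}
\Delta(X^*) := \min_{1 \leq i \leq n+1} \|x_{n+1} - x_i^*\|, \qquad R(n,p,\eps) := \sup_X \max_{X^* \in \mathcal{S}(X)} \frac{\Delta(X^*)^2}{H^2},
\end{align*}
where the supremum is over all samples obeying \eqref{eq:model}.

The ability of SA to preserve means and covariances was quantified in \cite{perkonoja2024asymptotic}, where its privacy was examined by simulation. The closest earlier result, and the only bound on $\Delta$ known to us, is Theorem 1 of Perkonoja and Virta \cite{perkonoja2026data}, which gives $R = \mathcal{O}(\eps)$ as $\eps \to 0$. Their proof yields
\begin{align}\label{eq:old}
\Delta(X^*)^2 \leq 2(p-1)M\{(n-4)M + 4H\} \qquad \text{when } H > (n+2)M.
\end{align}
This allows the distance to the copy to grow without limit in $H$, and it does not cover outliers of norm below $nM$. Our first theorem removes both limitations and is optimal up to universal constants. We write $n \wedge p = \min\{n,p\}$ and
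\begin{align*}
\psi(n,p,\eps) := \min\{1, \; n^2\eps^4 + (n \wedge p)\eps^2\}.
\end{align*}

\begin{theorem}\label{theo:main}
Let $n, p \geq 2$ and $H \geq 2M$. For all $X$ obeying \eqref{eq:model} and all $X^* \in \mathcal{S}(X)$,
\begin{align}\label{eq:main}
\Delta(X^*) \leq M \min\{\sqrt{n}, \, 1 + \sqrt{p-1}\} + \frac{(n+1)M^2}{H}.
\end{align}
Moreover,
\begin{align*}
\tfrac{1}{13}\, \psi(n,p,\eps) \leq R(n,p,\eps) \leq 5\, \psi(n,p,\eps).
\end{align*}
\end{theorem}

Theorem \ref{theo:main} answers both questions. First, $R \to 0$ if and only if $H/(\sqrt{n}M) \to \infty$, whatever the dimension. Second, for fixed $n$ and $p$ the exact rate is $\eps^2$, so the copy stays within a bounded distance of the outlier however far the latter moves. For example, if $n = 10^4$, $p = 10$ and $H = 1000M$, then \eqref{eq:old} does not apply, while \eqref{eq:main} shows that every possible release contains a record within $0.015H$ of the outlier.

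Beyond Theorem \ref{theo:main}, our contributions are the following. (i) Theorem \ref{theo:exact} gives the exact leading term of $R$ in every regime with $n \to \infty$ and $\eps \to 0$. (ii) Theorem \ref{theo:random} does the same for the expected error, without assuming that the other observations are bounded. (iii) Proposition \ref{prop:cluster} gives the sharp order for a cluster of outliers. (iv) Proposition \ref{prop:icsa} shows that the outlier can also be recovered from the robust alternative to SA proposed in \cite{perkonoja2026data}.

Section \ref{sec:methods} recalls the two anonymization methods and explains the idea of the proofs. The further results are stated in Section \ref{sec:results} and discussed in Section \ref{sec:discussion}. All proofs are in Appendix \ref{sec:proofs}.

\section{Methods}\label{sec:methods}

\subsection{Spectral anonymization}

Let $\bar{x}$ be the sample mean of $X$ and $V$ an orthogonal matrix of eigenvectors of its sample covariance matrix. SA rearranges the entries within each column of $Z = (X - 1_{n+1}\bar{x}')V$ and, calling the result $Z^*$, releases $X^* = Z^*V' + 1_{n+1}\bar{x}'$. The $p$ permutations are independent and uniform, and $\mathrm{E}$ denotes expectation over them. If there are tied eigenvalues, we allow every choice of $V$. Remark \ref{rem:ties} shows that our results do not depend on this convention.

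The centering is undone in the last step. Hence, in the coordinate system given by $V$, SA simply permutes the entries within each column of the data matrix.

\subsection{Invariant coordinate selection anonymization}

The method ICSA of \cite{perkonoja2026data} applies the same permutations to the invariant coordinates \cite{tyler2009invariant} of the data. Given a location vector $T$ and a positive definite scatter matrix $S_1$, both computed from $X$, it forms $Z = (X - 1_{n+1}T')S_1^{-1/2}V$ and releases $X^* = Z^*V'S_1^{1/2} + 1_{n+1}T'$. Here the orthogonal matrix $V$ diagonalizes a second scatter matrix of the standardized data. We consider continuous variables, so that no rounding follows.

\subsection{Bounding the scores of the outlier}

As in \cite{perkonoja2026data}, we follow the released record that inherits the dominant score of the outlier. It can differ from the outlier for two reasons: the outlier has non-zero scores on the other components, and the record receives scores of other subjects on these components. The two effects produce the terms $n^2\eps^4$ and $(n \wedge p)\eps^2$ of $\psi$, respectively.

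To control the first effect, let $d$ be the difference between the outlier and the mean of the other observations, written in the principal coordinates. The scatter of the other observations must cancel the off-diagonal entries of a multiple of $dd'$. This is possible only if
\begin{align}\label{eq:l1}
\|d\|_1^2 - \|d\|^2 \leq (n+1)M^2,
\end{align}
where $\|\cdot\|_1$ is the sum of absolute values. The matrix fact behind \eqref{eq:l1} is known in quantum information theory, where it says that the robustness of coherence of a pure state equals its $\ell_1$-coherence \cite{napoli2016robustness,piani2016robustness}. We include the short proof. The inequality needs no eigenvalue gap, and so it remains sharp even when the outlier does not dominate the covariance matrix.

\section{Results}\label{sec:results}

\paragraph{Exact asymptotics} Write $a_+ = \max\{a, 0\}$. For $p_0 \in \{2, 3, \ldots, \infty\}$, $\rho \in (0, \infty]$ and $\nu \in [0, \infty]$, let $F(p_0, \rho, \nu)$ be the supremum of $1 - w$ over all $w \geq 0$ and all probability vectors $q$ with $p_0$ entries such that
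\begin{align}\label{eq:feasible}
\max_j q_j \leq w + \nu, \qquad \Big(\sum_j \sqrt{q_j}\Big)^2 + \sum_j (q_j - w)_+ \leq 1 + \rho.
\end{align}
We call such pairs $(q, w)$ \textit{feasible}. One may think of $q_j$ as the share of the outlier's squared norm carried by the $j$th component. For an integer $r \geq 2$ and $\beta \geq 0$, let also
\begin{align*}
Q_r(\beta) := \max_{z \in \mathbb{R}^{r-1}, \, \|z\| \leq 1} \Big\| 1_{r-1} + z + \frac{\beta}{2}(1 - \|z\|^2) e_1 \Big\|^2,
\end{align*}
where $e_j$ is the $j$th standard basis vector. The symbol $\sim$ means that the ratio of the two sides tends to one.

\begin{theorem}\label{theo:exact}
Let $n \to \infty$ and $\eps \to 0$, and let $p \geq 2$ depend on $n$ arbitrarily.
\begin{itemize}
\item[(i)] If $n\eps^2 \to \rho \in (0, \infty]$, $(n \wedge p)\eps^2 \to \nu$ and $p \to p_0$, then $R(n,p,\eps) \to F(p_0, \rho, \nu)$.
\item[(ii)] If $n\eps^2 \to 0$, then $R(n,p,\eps) \sim \eps^2 Q_{n \wedge p}(n\eps)$.
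\end{itemize}
\end{theorem}

Every sequence with $n \to \infty$ and $\eps \to 0$ has a subsequence falling under (i) or (ii). To give closed forms in the main cases, set $f(\infty) := 1$ and
\begin{align*}
f(s) := 1 - \frac{1}{(k+1)^2}\left(\sqrt{s} + \sqrt{\frac{k+1-s}{k}}\right)^2, \qquad s \geq 1, \quad k = \lfloor s \rfloor.
\end{align*}

\begin{corollary}\label{cor:explicit}
We have $F(p_0, \rho, 0) = f(\min\{1 + \rho, p_0\})$ and $F(\infty, \rho, \rho) = \min\{1, \rho\}$. Furthermore, $Q_r(0) = (1 + \sqrt{r-1})^2$, and $Q_r(\beta) \sim \beta^2/4 + r$ as $\beta + r \to \infty$.
\end{corollary}

The first formula covers fixed $p$, and the second covers $p \geq n$. For fixed $p$ and $\rho \leq 1$ the limit is $(1 - \sqrt{1 - \rho^2})/2$, an expression familiar from the $\sin 2\theta$ theorem of Davis and Kahan \cite{davis1970rotation}. Each time $\rho$ passes an integer $k - 1 < p - 1$, the limit passes $f(k) = 1 - 1/k$ and the extremal outlier spreads over one more component. The limit stays at $1 - 1/p$ once $\rho \geq p - 1$. The value of $Q_p(0)$ shows that the constant $1 + \sqrt{p-1}$ in \eqref{eq:main} is the best one that does not depend on $n$.

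\paragraph{Random permutations and unbounded data} The maximum in $R$ selects the permutations most favourable to privacy. For the permutations actually used by SA, the bounds are free of the dimension and need only the weaker assumption
\begin{align}\label{eq:model2}
\frac{1}{n}\sum_{i=1}^n \|x_i\|^2 \leq M^2, \qquad \|x_{n+1}\| = H = M/\eps.
\end{align}
In particular, $x_1, \ldots, x_n$ may be heavy-tailed or contain further outliers. Let $\bar{R}(n,p,\eps)$ be the supremum of $\mathrm{E}\{\Delta(X^*)^2\}/H^2$ over all samples obeying \eqref{eq:model2}. Put $\phi(\beta) := 1$ for $\beta \leq 1$ and $\phi(\beta) := (\beta + 1/\beta)^2/4$ for $\beta > 1$.

\begin{theorem}\label{theo:random}
For all $n, p \geq 2$ and $\eps \leq 1/2$, we have $\bar{R}(n,p,\eps) \leq \eps^2 + (n+1)^2\eps^4$. Moreover, as $n \to \infty$ and $\eps \to 0$, the following hold.
\begin{itemize}
\item[(i)] If $n\eps^2 \to \rho \in (0, \infty]$ and $p \to p_0$, then $\bar{R}(n,p,\eps) \to f(\min\{1 + \rho, p_0\})$.
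\item[(ii)] If $n\eps^2 \to 0$, then $\bar{R}(n,p,\eps) \sim \eps^2 \phi(n\eps)$.
\end{itemize}
Both (i) and (ii) remain true if the supremum is restricted to samples obeying \eqref{eq:model}.
\end{theorem}

\paragraph{A cluster of outliers} Suppose that $n$ observations lie within distance $M$ of the origin, and that $K$ outliers lie within distance $M$ of a point of norm $H = M/\eps$. Let $R_K(n,p,\eps)$ be the supremum of $\min_i \|x - x_i^*\|^2/H^2$ over all such samples, all their spectral anonymizations and all outliers $x$ in the sample.

\begin{proposition}\label{prop:cluster}
If $K \geq 1$, $n \geq 2K$, $p \geq 2$ and $\eps \leq 1/4$, then
\begin{align*}
\tfrac{1}{52}\, \psi(n/K, p, \eps) \leq R_K(n,p,\eps) \leq 32\, \psi(n/K, p, \eps).
\end{align*}
\end{proposition}

The threshold is thus of order $\sqrt{n/K}M$. For a fixed contamination proportion it does not grow with the sample size.

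\paragraph{Robust latent bases} In a basis that is not aligned with the outlier, its large scores are typically sent to different records, so that no single record resembles it. However, these records can be added up.

\begin{proposition}\label{prop:icsa}
Let $X$ obey \eqref{eq:model} with $n + 1 \geq p$. Let $X^*$ be any output of ICSA, with any $T$, $S_1$ and $V$, and let $\kappa$ be the ratio of the largest and smallest eigenvalues of $S_1$. If $\hat{x}$ is the sum of the $p$ rows of $X^*$ with the largest norms, then
\begin{align*}
\|\hat{x} - x_{n+1}\|^2/H^2 \leq 9 p^3 \kappa\, \eps^2.
\end{align*}
\end{proposition}

A robust $S_1$ is designed to keep its eigenvalues away from zero and infinity when one observation is moved arbitrarily far. Whenever it does so, $\kappa$ stays bounded, and the outlier is recovered at the same rate $\eps^2$ as under SA. Computing $\hat{x}$ requires no knowledge of $T$, $S_1$ or $V$.

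\section{Discussion}\label{sec:discussion}

Our results show that the failure of SA found in \cite{perkonoja2026data} begins earlier and is more severe than \eqref{eq:old} indicates. Replication is guaranteed once the squared norm of the outlier is much larger than the total squared norm of the other observations, and the lower bounds show that this threshold cannot be reduced in order.

Proposition \ref{prop:icsa} is consistent with the simulations in \cite{perkonoja2026data}, which measure the distance from an outlier to a single released record. It shows that a large value of this distance does not certify protection. Similar warnings about distance-based privacy measures have been given for synthetic data \cite{ganev2023inadequacy,yao2025dcr}.

Some limitations remain. The lower bounds concern extremal samples, and a particular data set may have its outlier replicated well below the threshold. For fixed $n$ we determine $R$ only up to universal constants. Finally, outliers of similar size in unrelated directions are covered only through \eqref{eq:model2}, and a sharp description of that case would be of interest.

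\appendix

\section{Auxiliary lemmas and proofs of the results}\label{sec:proofs}

By scaling, we take $M = 1$ throughout. We write $y := x_{n+1}$, $\gamma := n/(n+1)$ and
\begin{align*}
m := \frac{1}{n}\sum_{i=1}^n x_i, \qquad d := y - m, \qquad C = (c_{jl}) := \sum_{i=1}^n (x_i - m)(x_i - m)'.
\end{align*}
We call $x_1, \ldots, x_n$ the inliers and $C$ their scatter. The covariance matrix of the whole sample is proportional to $C + \gamma dd'$.

For the upper bounds we use the coordinates given by $V$, with the axes reflected and reordered so that $d_1 \geq \cdots \geq d_p \geq 0$. Then $C + \gamma dd'$ is diagonal, and $X^*$ arises by permuting the entries within the columns of $X$. Put
\begin{align*}
\ell := \sum_{j \geq 2} d_j, \qquad t^2 := \sum_{j \geq 2} d_j^2, \qquad G_k := \Big(\sum_{j \leq k} d_j\Big)^2 - \sum_{j \leq k} d_j^2, \qquad a_j := \max_{i \leq n} |x_{ij} - m_j|.
\end{align*}

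\begin{lemma}\label{lem:scores}
Assume \eqref{eq:model2} and $H \geq 2$.
\begin{itemize}
\item[(i)] For all $k \leq p$, $\gamma G_k \leq \sum_{j \leq k} c_{jj}$. Also, $\tr C \leq n(1 - \|m\|^2)$ and $G_p \leq (n+1)(1 - \|m\|^2)$.
\item[(ii)] We have $t^2 \leq d_1\ell \leq G_p/2$ and $t \leq G_p/(\sqrt{2}\|d\|) \leq (n+1)/H$.
\item[(iii)] We have $\Delta \leq H + 1$ and $\Delta^2 \leq \sum_{j \geq 2}(d_j + a_j)^2$.
\item[(iv)] If \eqref{eq:model} holds, then $a_j \leq 1 + |m_j| \leq 2$, and $\sum_{j \in J} a_j^2 \leq \min\{n, (1 + \sqrt{|J|})^2\}$ for every set $J$ of columns.
\end{itemize}
\end{lemma}

\begin{proof}[Lemma \ref{lem:scores}]
Diagonality means that $c_{jl} = -\gamma d_j d_l$ for $j \neq l$. With $u = e_1 + \cdots + e_k$, we get $0 \leq u'Cu = \sum_{j \leq k} c_{jj} - \gamma G_k$. Since $\tr C = \sum_{i \leq n}\|x_i\|^2 - n\|m\|^2$, result (i) follows.

The first chain in (ii) holds because $d_j \leq d_1$ and $G_p = 2\sum_{j<l} d_j d_l$. Next,
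\begin{align*}
G_p^2 \geq 4\sum_{j<l} d_j^2 d_l^2 = 2\sum_j d_j^2(\|d\|^2 - d_j^2) \geq 2\|d\|^2 t^2.
\end{align*}
Now use (i), the bound $\|d\| \geq H - \|m\| \geq H(1 - \|m\|/2)$, and the inequality $1 - s^2 \leq \sqrt{2}(1 - s/2)$, which holds for all real $s$.

For (iii), permuting within columns does not change $\sum_i \|y - x_i^*\|^2$, so this sum equals $\sum_{i \leq n}\|y - x_i\|^2 \leq n(H+1)^2$. This gives the first bound. For the second, consider the row receiving the outlier's entry in the first column. Its $j$th entry, $j \geq 2$, is either $y_j$ or an inlier's entry, and so differs from $y_j = m_j + d_j$ by at most $d_j + a_j$.

In (iv), the bound on $a_j$ is immediate. The bound on the sum follows from $a_j^2 \leq c_{jj}$ and from the triangle inequality with $\|m\| \leq 1$. \qed
\end{proof}

For the lower bounds we construct samples for which $C + \gamma dd'$ is diagonal, so that $V = I_p$ is admissible. The next lemma provides two building blocks.

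\begin{lemma}\label{lem:blocks}
\begin{itemize}
\item[(i)] Let $y \in \mathbb{R}^k$ have positive entries and let $\gamma \in (0, 1]$. There are $2\sum_{j<l}\lceil y_j y_l \rceil$ points in the unit ball of $\mathbb{R}^k$ with sum zero whose scatter $B$ makes $B + \gamma yy'$ diagonal.
\item[(ii)] For $r \geq 1$, there are points $s_1, \ldots, s_{r+1}$ in the unit ball of $\mathbb{R}^r$ with sum zero and scatter $I_r$ such that $\sum_{j \leq r} s_{jj}^2 \geq \max\{r/2, r-2\}$.
\end{itemize}
\end{lemma}

\begin{proof}[Lemma \ref{lem:blocks}]
For (i), take for each $j < l$ a total of $h = \lceil y_j y_l \rceil$ pairs $\pm s(e_j - e_l)$, where $2hs^2 = \gamma y_j y_l$. These points have squared norm $2s^2 \leq 1$, and their only off-diagonal contribution is $-\gamma y_j y_l$ in the positions $(j,l)$ and $(l,j)$.

For (ii), we use a regular simplex. Let $\alpha = 1/(r + 1 + \sqrt{r+1})$, so that $1 - r\alpha = (r+1)^{-1/2}$ and $r\alpha^2 - 2\alpha = -1/(r+1)$. Put $s_j = e_j - \alpha 1_r$ for $j \leq r$, and $s_{r+1} = -(r+1)^{-1/2}1_r$. The two identities show that the sum is zero, the scatter is $I_r$ and all squared norms are $r/(r+1)$. Finally, $s_{jj} = 1 - \alpha$ with $\alpha \leq \min\{1 - 1/\sqrt{2}, 1/r\}$. \qed
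\end{proof}

We call the points in (i) a \textit{balancing block} for $y$, and those in (ii) an \textit{$r$-simplex}, with \textit{diagonal entries} $s_{11}, \ldots, s_{rr}$. Suppose that the outlier has positive entries in the first $k$ coordinates and zeros elsewhere. Let the inliers consist of a balancing block in these coordinates (empty if $k = 1$), any number of simplices in the other coordinates, and copies of the origin. Then $m = 0$ and $C + \gamma dd'$ is diagonal. Whenever we list fewer than $n$ inliers, the rest are at the origin.

\begin{lemma}\label{lem:moments}
Fix $\mu \in \mathbb{R}^p$ and a positive definite $\Sigma$ with $\|\mu\|^2 + \tr\Sigma < 1$. Let $\mu_N \to \mu$, and let the symmetric matrices $\Sigma_N$ tend to $\Sigma$. For all large $N$ there are $N$ points in the unit ball with mean $\mu_N$ and scatter $N\Sigma_N$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:moments}]
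Let $\tau = \tr\Sigma$, and let $(\lambda_j, v_j)$ be orthonormal eigenpairs of $\Sigma$. The two roots of $s^2 + 2s\mu'v_j - \tau = 0$ have product $-\tau$, so they carry a random variable $\xi_j$ with mean zero and variance $\tau$. Moreover, $\|\mu + \xi_j v_j\|^2 = \|\mu\|^2 + \tau < 1$. Mixing the laws of $\mu + \xi_j v_j$ with weights $\lambda_j/\tau$ gives a finitely supported distribution in the open unit ball with mean $\mu$ and covariance matrix $\Sigma$.

Rounding its probabilities to multiples of $1/N$ gives $N$ points with mean $\tilde\mu_N \to \mu$ and covariance matrix $\tilde\Sigma_N \to \Sigma$. Apply to them the map $x \mapsto \mu_N + \Sigma_N^{1/2}\tilde\Sigma_N^{-1/2}(x - \tilde\mu_N)$. The images have the required moments. As the map tends to the identity, they lie in the unit ball for large $N$. \qed
\end{proof}

\begin{proof}[Theorem \ref{theo:main}]
By Lemma \ref{lem:scores}(iii), $\Delta \leq t + (\sum_{j \geq 2} a_j^2)^{1/2}$, and parts (ii) and (iv) give \eqref{eq:main}. Let $r = n \wedge p$, so that $H^2\psi = \min\{H^2, n^2/H^2 + r\}$. By \eqref{eq:main} and the Cauchy--Schwarz inequality,
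\begin{align*}
\Delta^2 \leq \Big(\sqrt{2r} + \frac{3n}{2H}\Big)^2 \leq \frac{17}{4}\Big(r + \frac{n^2}{H^2}\Big).
\end{align*}
Also $\Delta^2 \leq (H+1)^2 \leq 9H^2/4$, and so $R \leq 5\psi$.

For the lower bound we use two samples. In the first, $y = He_1$ and the inliers form an $(r-1)$-simplex in the coordinates $2, \ldots, r$. Move all its diagonal entries to the row containing $y_1$. Every other row has first entry zero, so
\begin{align}\label{eq:sample1}
\Delta^2 \geq \min\big\{H^2, \max\{(r-1)/2, \, r-3\}\big\} \geq \min\{H^2, r/4\}.
\end{align}

In the second, $y = (y_1, y_2, 0, \ldots, 0)'$ has norm $H$, with $y_1 \geq y_2 > 0$ and $y_1 y_2 = \min\{H^2/2, \lfloor n/2 \rfloor\}$. The inliers form a balancing block, which has at most $n$ points. Put $y_1$ and $y_2$ in different rows, each next to a non-positive entry of the other column. These rows are at distances at least $y_2$ and $y_1$ from $y$. All other rows have norm at most one, and so are at distance at least $H/2$. As $y_2 \geq y_1 y_2/H$ and $\lfloor n/2 \rfloor \geq n/3$, we obtain
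\begin{align*}
\Delta^2 \geq \min\{H^2/4, \, n^2/(9H^2)\}.
\end{align*}
The claim follows, since $\max\{r/4, n^2/(9H^2)\} \geq (r + n^2/H^2)/13$. \qed
\end{proof}

\begin{proof}[Theorem \ref{theo:exact}(i)]
\textit{Upper bound.} If $\rho = p_0 = \infty$, then $F = 1$, as is seen by taking $q$ uniform on $k$ entries and $w = 1/k$. The bound then follows from $\Delta \leq H + 1$. In all other cases $\|d\|_1 = \mathcal{O}(H)$, by Lemma \ref{lem:scores}(i) if $\rho < \infty$ and by the Cauchy--Schwarz inequality if $p_0 < \infty$.

Choose a subsequence of samples and releases along which $\Delta^2/H^2 \to \limsup R =: 1 - w$, where $w \geq 0$, and $d_j^2/H^2 \to q_j$ for every $j$. Since $\|d\|/H \to 1$ and $\sum_{j>k} d_j^2 \leq d_k\|d\|_1 \leq \|d\|_1^2/k$, the limit $q$ is a probability vector. We show that $(q, w)$ is feasible.

Let $J_i$ be the set of columns in which row $i$ receives the outlier's entry. These sets are disjoint and cover all columns. Put $g_{ij} = x_{ij}^* - m_j$ for $j \notin J_i$, and $g_{ij} = 0$ otherwise. Then $|g_{ij}| \leq a_j \leq 2$ and $\sum_i g_{ij}^2 = c_{jj}$. For every $i$,
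\begin{align*}
\Delta^2 \leq \sum_{j \notin J_i}(d_j - g_{ij})^2 \leq \|d\|^2 - \sum_{j \in J_i} d_j^2 + 4\|d\|_1 + \sum_j g_{ij}^2.
\end{align*}
Writing $\omega = (\|d\|^2 - \Delta^2 + 4\|d\|_1)_+$, we have $\omega/H^2 \to w$ and
\begin{align}\label{eq:rows}
\sum_{j \in J_i} d_j^2 \leq \omega + \sum_j g_{ij}^2.
\end{align}
For the row with $1 \in J_i$, Lemma \ref{lem:scores}(iv) gives $d_1^2 \leq \omega + \min\{n, (1 + \sqrt{p})^2\}$. Hence $q_1 \leq w + \nu$, which is the first condition in \eqref{eq:feasible}.

Next fix a finite $k \leq p_0$. As $\sum_{j \leq k} g_{ij}^2 \leq 4k$, inequality \eqref{eq:rows} implies
\begin{align*}
\sum_{j \in J_i}(d_j^2 - \omega - 4k)_+ \leq \Big(\sum_{j \in J_i} d_j^2 - \omega - 4k\Big)_+ \leq \sum_{j>k} g_{ij}^2.
\end{align*}
Summing over $i$ and adding the first inequality of Lemma \ref{lem:scores}(i) gives
\begin{align*}
\gamma G_k + \sum_{j \leq k}(d_j^2 - \omega - 4k)_+ \leq \tr C \leq n.
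\end{align*}
Divide by $H^2$, let $n \to \infty$ and then let $k$ increase to $p_0$. The result is the second condition in \eqref{eq:feasible}, and so $\limsup R \leq F$.

\textit{Lower bound.} Let $(q, w)$ be feasible, with $q_1 \geq q_2 \geq \cdots$, and put $v_j = (q_j - w)_+$. After an arbitrarily small increase of $w$, we may assume that
\begin{itemize}
\item[(a)] $q$ has a finite number $k$ of positive entries,
\item[(b)] $v_j < \nu$ whenever $v_j > 0$, and
\item[(c)] the second inequality in \eqref{eq:feasible} is strict.
\end{itemize}
To see this, fix $\eta \in (0, 1)$. Move to the first entry a fraction $\eta$ of every other entry, together with all of a tail of mass at most $\eta$ beyond which nothing remains. Increase $w$ by the moved mass plus $\eta$, hence by at most $3\eta$. Each $v_j$ is then replaced by a number at most $(v_j - \eta)_+$. By strict concavity of the square root, $\sum_j \sqrt{q_j}$ strictly decreases unless $q = e_1$ or the sum was infinite, in which case it becomes finite. If $q = e_1$, then the left side of the second inequality either decreases or equals $1 < 1 + \rho$. Thus (a)--(c) hold.

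Take $y = H(\sqrt{q_1}, \ldots, \sqrt{q_k}, 0, \ldots, 0)'$. Let the inliers consist of a balancing block and, for each $j$ with $v_j > 0$, an $r_j$-simplex in the coordinates $k+1, \ldots, k + r_j$, where $r_j = \lceil v_j H^2 \rceil$. For large $n$, there are enough coordinates by (b). There are also enough inliers by (c), since the number used is
\begin{align*}
H^2\Big\{\Big(\sum_j \sqrt{q_j}\Big)^2 - 1 + \sum_j v_j\Big\} + \mathcal{O}(1).
\end{align*}
For each $j \leq k$, move $y_j$ and the diagonal entries of the $j$th simplex, if there is one, to row $j$. The squared distance of this row from $y$ is at least
\begin{align*}
\sum_{l \leq k, \, l \neq j}(y_l - 1)_+^2 + v_j H^2 - 2 = H^2\{1 - q_j + v_j + o(1)\} \geq H^2\{1 - w + o(1)\}.
\end{align*}
Every other row has squared distance at least $\sum_{l \leq k}(y_l - 1)_+^2 \sim H^2$. Hence $\liminf R \geq 1 - w$, and so $\liminf R \geq F$. \qed
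\end{proof}

\begin{proof}[Theorem \ref{theo:exact}(ii)]
Write $\beta = n/H$ and $r = n \wedge p$. We must show that $H^2R \sim Q_r(\beta)$. Since $n = o(H^2)$, Lemma \ref{lem:scores}(i)--(ii) gives, uniformly over the samples,
\begin{align}\label{eq:ell}
t^2 = o(H^2), \qquad d_1 \sim H, \qquad \ell \leq \{1 + o(1)\}\frac{\beta}{2}(1 - \|m\|^2).
\end{align}
By passing to subsequences, it suffices to treat two cases.

\textit{Case 1: $\beta + r \to \infty$.} Taking $z = 0$ and expanding the square, respectively, gives
\begin{align}\label{eq:Q}
\beta^2/4 + r - 1 \leq Q_r(\beta) \leq \beta^2/4 + 2\beta + (1 + \sqrt{r-1})^2,
\end{align}
so $Q_r(\beta) \sim \beta^2/4 + r$. By Lemma \ref{lem:scores}(iii)--(iv), $\Delta^2 \leq \ell^2 + 4\ell + r + 2\sqrt{r}$, which with \eqref{eq:ell} proves the upper bound.

For the lower bound, we may assume that $r/n$ either is bounded away from zero or tends to zero. In the former situation, $\beta^2 = o(n) = o(r)$ and $r = o(H^2)$, so \eqref{eq:sample1} suffices. In the latter, $r = p = o(n)$. Fix $\eta \in (0, 1)$ and take $y = (y_1, y_2, 0, \ldots, 0)'$ of norm $H$ with $y_1 \geq y_2 > 0$ and $y_1 y_2 = (1 - \eta)n/2$. Then $y_1 \sim H$ and $y_2 \sim (1 - \eta)\beta/2$. Use a balancing block and, if $p > 2$, a $(p-2)$-simplex in the other coordinates. These have at most $n$ points for large $n$. Give the row containing $y_1$ a non-positive second entry and the diagonal entries of the simplex. Its squared distance from $y$ is at least $y_2^2 + p - 4$. That of any other row is at least $(y_1 - 1)^2 \sim H^2$, which is of larger order than $\beta^2 + p$. Letting $\eta \to 0$ completes this case.

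\textit{Case 2: $p$ is constant and $\beta \to \beta_0 < \infty$.} By Lemma \ref{lem:scores}(iii)--(iv), $\Delta^2 \leq \sum_{j \geq 2}(1 + |m_j| + d_j)^2$. The right side is convex and increasing in $(d_2, \ldots, d_p)$. Under the constraint on $\ell$ in \eqref{eq:ell}, it is therefore largest when one $d_j$ equals the bound and the others vanish. Taking for $z$ a suitable reordering of $(|m_2|, \ldots, |m_p|)'$, for which $\|z\| \leq \|m\|$, we get $\Delta^2 \leq Q_p(\{1 + o(1)\}\beta) \to Q_p(\beta_0)$.

Conversely, fix $z \in \mathbb{R}^{p-1}$ and $\theta, \eta > 0$ with $\|z\|^2 + 2\theta + p\eta < 1$. We prescribe
\begin{align*}
m = (0, z')', \quad d = (d_1, \theta\beta, 0, \ldots, 0)', \quad C = \gamma d_1 d_2 (e_1 - e_2)(e_1 - e_2)' + n\eta I_p,
\end{align*}
where $d_1 > 0$ is determined by $\|m + d\| = H$. Then $d_1 \sim H$, the matrix $C + \gamma dd'$ is diagonal, and $C/n$ tends to the positive definite matrix $\Sigma = \theta(e_1 - e_2)(e_1 - e_2)' + \eta I_p$, whose trace is $2\theta + p\eta$.

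Let $p - 1$ of the inliers be $-e_2, \ldots, -e_p$. The prescribed $m$ and $C$ then determine the mean and covariance matrix of the other $n - p + 1$ inliers, and these tend to $m$ and $\Sigma$. By Lemma \ref{lem:moments}, such inliers exist in the unit ball for large $n$. Give the row containing $y_1$ the entry $-1$ in every other column. All other rows are at distance at least $d_1 - 1 \to \infty$ from $y = m + d$, so $\Delta^2 \to \|1_{p-1} + z + \theta\beta_0 e_1\|^2$. Letting $\theta \uparrow (1 - \|z\|^2)/2$ and taking the supremum over $\|z\| < 1$ gives $Q_p(\beta_0)$. \qed
\end{proof}

\begin{proof}[Corollary \ref{cor:explicit}]
Let $\nu = 0$. The case $\rho = p_0 = \infty$ was treated above, so let $s = \min\{1 + \rho, p_0\}$ be finite. Feasibility means that $\max_j q_j \leq w$ and $\sum_j \sqrt{q_j} \leq \sqrt{1 + \rho}$. The first condition requires $w > 0$ and $w \geq 1/p_0$. For such $w \leq 1$ and $k = \lfloor 1/w \rfloor$, the vector with $k$ entries equal to $w$ and remainder $1 - kw$ majorizes all $q$ satisfying it. By concavity, the least value of $\sum_j \sqrt{q_j}$ is thus $L(w) = k\sqrt{w} + \sqrt{1 - kw}$. The function $L$ is continuous and strictly decreasing, with $L(1/k) = \sqrt{k}$. Hence the least feasible $w$ solves $L(w) = \sqrt{s}$ and has $k = \lfloor s \rfloor$. This gives
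\begin{align*}
k(k+1)w - 2k\sqrt{s}\sqrt{w} + s - 1 = 0.
\end{align*}
As $w > 1/(k+1)$, the larger root for $\sqrt{w}$ applies, and $1 - w = f(s)$.

If $\nu = \rho$, then $q = e_1$ and $w = (1 - \rho)_+$ are feasible. Conversely, let $(q, w)$ be feasible, with $q_1$ the largest entry. Then $1 - q_1 \leq (\sum_j \sqrt{q_j})^2 - 1$, and so $1 - w \leq (1 - q_1) + (q_1 - w)_+ \leq \rho$. This proves the second formula. The value of $Q_r(0)$ is attained at $z = 1_{r-1}/\sqrt{r-1}$, and the last claim follows from \eqref{eq:Q}. \qed
\end{proof}

\begin{proof}[Theorem \ref{theo:random}]
Let $\sigma = \sum_{j \geq 2} c_{jj}/n \in [0, 1]$. In the row receiving the outlier's first entry, each other entry is uniform over its column. Hence
\begin{align}\label{eq:expected}
\mathrm{E}(\Delta^2) \leq \frac{1}{n+1}\sum_{j \geq 2}\sum_{i \leq n}(y_j - x_{ij})^2 = \gamma(t^2 + \sigma),
\end{align}
and Lemma \ref{lem:scores}(ii) gives the finite-sample bound.

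The upper bound in (i) follows from $\Delta \leq H + 1$ if $\rho = p_0 = \infty$. Otherwise, extract a probability vector $q$ with $d_j^2/H^2 \to q_j$ as in the proof of Theorem \ref{theo:exact}(i), a step that uses only \eqref{eq:model2}. By Lemma \ref{lem:scores}(i), $(\sum_j \sqrt{q_j})^2 \leq 1 + \rho$, so $(q, q_1)$ is feasible for $\nu = 0$. By \eqref{eq:expected}, $\limsup \mathrm{E}(\Delta^2)/H^2 \leq 1 - q_1 \leq F(p_0, \rho, 0)$.

For the lower bound, use the construction in that proof with $\nu = 0$, which involves no simplices. Its distance estimates hold whenever $y_1, \ldots, y_k$ land in different rows, an event of probability at least $1 - k^2/(n+1)$. Corollary \ref{cor:explicit} now gives (i).

For (ii), let $\beta = n/H$ and note that $\phi(\beta) = \max_{0 \leq \sigma \leq 1}\{\sigma + \beta^2\sigma(1 - \sigma)\}$. Summing $\gamma^2 d_1^2 d_j^2 = c_{1j}^2 \leq c_{11}c_{jj}$ over $j \geq 2$ gives $\gamma^2 d_1^2 t^2 \leq n^2\sigma(1 - \sigma)$. Since $d_1 \sim H$ as in \eqref{eq:ell}, the upper bound follows from \eqref{eq:expected}.

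Conversely, let $\sigma$ attain the maximum defining $\phi(\beta)$, and put $h = \lfloor n/2 \rfloor$. Take as inliers $h$ pairs $\pm(\sqrt{1 - \sigma}\, e_1 - \sqrt{\sigma}\, e_2)$. Let $y = y_1 e_1 + y_2 e_2$ have norm $H$, with $y_1 \geq y_2 \geq 0$ and $\gamma y_1 y_2 = 2h\sqrt{\sigma(1 - \sigma)}$. This is possible for large $n$, and it makes $C + \gamma dd'$ diagonal. We have $y_1 \sim H$ and $y_2 = \{1 + o(1)\}\beta\sqrt{\sigma(1 - \sigma)} = o(H)$. The row containing $y_1$ is within $y_2 + 1$ of $y$, and all others are at distance at least $y_1 - 1$. Thus equality holds in \eqref{eq:expected} for large $n$, and $\mathrm{E}(\Delta^2) = (ny_2^2 + 2h\sigma)/(n+1) \sim \phi(\beta)$. The samples used in both lower bounds obey \eqref{eq:model}. \qed
\end{proof}

\begin{proof}[Proposition \ref{prop:cluster}]
Put $N = n + K \leq 3n/2$ and $r = \min\{n/K, p\}$. Let now $d$ be the difference of the two group means, and $C$ the sum of the two within-group scatters. Then $\|d\| \geq H - 2 \geq H/2$ and $\tr C \leq N$, and $C + (nK/N)dd'$ is diagonal in the principal coordinates. Order $d$ as before. The arguments for Lemma \ref{lem:scores}(i)--(ii) give $G_p \leq N^2/(nK)$ and $t \leq G_p/(\sqrt{2}\|d\|) \leq 4n/(KH)$.

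Write each entry of the data as its group mean plus a residual. The residuals are at most $2$ in absolute value, and their squares sum to $\tr C$. So, among the $K$ released rows whose first entry comes from an outlier, there is one whose squared residuals sum to at most $\min\{N/K, 4p\} \leq 4r$. This row is within $t + 2\sqrt{r}$ of the mean of the outliers, and hence within $4n/(KH) + 4\sqrt{r}$ of every outlier. The averaging argument of Lemma \ref{lem:scores}(iii) also bounds the distance from any outlier to its nearest row by $H + 2$. Together these give $R_K \leq 32\psi(n/K, p, \eps)$.

For the lower bound, take the two samples from the proof of Theorem \ref{theo:main} with $n_0 = \lfloor n/K \rfloor \geq 2$ inliers, using $\gamma = n/N$ in the balancing block. Repeat every record $K$ times and add $n - Kn_0$ inliers at the origin. The scatter of the whole sample is $K$ times a diagonal matrix. Repeating also the permuted records $K$ times, and leaving the added ones in place, preserves the lower bounds on the distance. Hence $R_K \geq \psi(n_0, p, \eps)/13$, and $n_0 \geq n/(2K)$ gives the claim. \qed
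\end{proof}

\begin{proof}[Proposition \ref{prop:icsa}]
Let $A = S_1^{1/2}V$ and $u_i = A^{-1}x_i$. The shift by $T$ cancels, so $x_i^* = Au_i^*$, where the $u_i^*$ arise by permuting within the columns of $(u_1, \ldots, u_{n+1})'$. For $i \leq n$, each entry of $u_i$ is at most $\lambda_{\min}(S_1)^{-1/2}$ in absolute value. With $J_i$ the set of columns in which row $i$ receives the outlier's entry, we therefore have
\begin{align*}
x_i^* = A\sum_{j \in J_i} u_{(n+1)j}\, e_j + g_i, \qquad \|g_i\| \leq b := \sqrt{p\kappa}.
\end{align*}
Choose a set $I$ of $p$ rows containing all $i$ with $J_i \neq \emptyset$. Then $\|\sum_{i \in I} x_i^* - y\| \leq pb$, and every row outside $I$ has norm at most $b$.

Let $\hat{I}$ be the set of rows defining $\hat{x}$. The sets $\hat{I} \setminus I$ and $I \setminus \hat{I}$ have the same size, which is at most $p$. Rows in the former have norm at most $b$, and rows in the latter are no longer than those in the former. Hence $\|\hat{x} - y\| \leq 3pb$, as claimed. \qed
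\end{proof}

\begin{remark}\label{rem:ties}
The upper bounds hold for every choice of $V$. The lower bounds also hold if only samples with distinct non-zero eigenvalues are allowed, for which $\mathcal{S}(X)$ does not depend on $V$. Indeed, carry out the constructions with $\eps$ replaced by a slightly smaller value, so that the inliers lie strictly inside the permitted ball. Multiply the coordinates by factors close to one that separate the non-zero variances, and rescale to restore the norm of the outlier. The covariance matrix remains diagonal, and all distances change by arbitrarily little. Letting the smaller value approach $\eps$ recovers the stated bounds.
\end{remark}

\end{document}
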